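# The Price of Convexity in Statistical Multiresolution Estimation: Sharp Detection Limits under Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical multiresolution estimator minimizes a regularization functional over all images whose residual lies in a convex set. We determine the smallest features that the best such set can register. The noise is i.i.d. with finite variance and a continuous positive density, the set does not depend on the data, and the feature fills one of $n$ congruent cells.

Under regularity conditions on the feature, convexity changes the classical detection thresholds in two ways. At fixed contrast, relative entropy is replaced by its infimum over the convex order. At low contrast, Fisher information is replaced by the squared norm of the projection of the score onto the convex functions. Below these thresholds every convex set is asymptotically powerless. Above them a scan of convexly transformed residuals succeeds, subject to a tail condition at low contrast.

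For faint patches of unknown sign, convex constraints recover at most half of the information lost by the linear statistic, and one half is sharp. For regular noise with two-sided power tails of index $p>2$, a patch of fixed contrast in an image of $N$ pixels must cover order $N^{1/p}$ pixels, whereas order $\log N$ suffices without convexity.

## 1. Introduction

Suppose that an image $u^0$ on the grid $X=\{1,\dots,m\}^d$, with $N=m^d$ pixels, is observed as

$$Y_\nu=u^0_\nu+\varepsilon_\nu,\qquad \nu\in X,$$

where the $\varepsilon_\nu$ are i.i.d. with mean zero and variance $\sigma^2$. Frick, Marnitz and Munk [11] proposed to reconstruct $u^0$ by a *statistical multiresolution estimator* (SMRE). It minimizes a functional $J(u)$ subject to bounds on many weighted sums of the transformed residual $\Lambda(Y-u)$. Their model puts no further restriction on the noise, and the weights and the transformation $\Lambda$ are left to the user. Their algorithm, which combines the alternating direction method of multipliers with Dykstra's projections, needs the admissible residuals to form a convex set.

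We ask how much can be gained by making these choices optimally. The answer is a set of lower bounds that hold for all convex sets at once, together with constraints that attain them.

### 1.1. Convex Residual Constraints

We call SMRE any solution of

$$\inf_u J(u)\quad\text{s.t.}\quad Y-u\in\mathcal C,\tag{1}$$

where $\mathcal C\subset\mathbb R^X$ is a deterministic closed convex set. As in [11], one calibrates $\mathcal C$ so that $\mathbb P(\varepsilon\in\mathcal C)\ge\alpha$. If $J$ is the total variation, the estimator is flat whenever $Y\in\mathcal C$. A feature can therefore appear in the reconstruction only if the test with acceptance region $\mathcal C$ detects it.

The table shows the critical number $k$ of pixels in a bright patch of contrast $a$, hidden among $n=N/k$ cells. The quantities $D_{\rm cx}$ and $I_{\rm cx}$ are defined in (2) and (3), and the regularity and tail conditions are given in Theorems 2.3, 2.5 and 2.7.

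| Regime | Arbitrary tests | Convex constraints |
|---|---|---|
| $a$ fixed | $\log n/\mathrm{KL}$ | $\log n/D_{\rm cx}$ |
| $a\to0$ | $2\log n/(a^2I)$ | $2\log n/(a^2I_{\rm cx})$ |
| $a$ fixed, power tails of index $p$ | $\log n/\mathrm{KL}$ | order $N^{1/p}$ |

Here $\mathrm{KL}$ is relative entropy and $I$ is Fisher information. Below the thresholds in the last column, power exceeds size by at most $o(1)$, at every confidence level.

The first two lower bounds rest on writing an image with a feature as the average of finitely many images, each of which is nearly indistinguishable from noise. This alone would bound the power by a multiple of the size. An estimate for the influence of one coordinate on a convex set then removes the multiple.

### 1.2. Related Work

**Multiresolution methods.** Rates for variational multiscale estimators under Gaussian or sub-Gaussian noise are given in [7, 12]. Sharp thresholds for unrestricted scan detection are due to Arias-Castro, Donoho and Huo [2]; see also [1]. Those lower bounds apply to all tests, so they cannot reveal a cost of convexity. The behaviour of the *linear* scan statistic under non-Gaussian and heavy-tailed noise is described in [15, 18]. Sign and rank scans [1, 8] are insensitive to heavy tails, but their acceptance regions are not convex. We know of no earlier lower bound specific to the class of all convex acceptance regions in this problem.

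**Convexity in statistics.** In exponential families, tests with convex acceptance regions in the natural statistic form a complete class [5]. The closest analogue of our low-contrast result is due to Feng, Kao, Xu and Samworth [10]. They show that the best convex *loss* for M-estimation comes from projecting the score onto the *monotone* functions. A convex *constraint* leads to a different cone and a different conclusion: under their restriction all log-concave laws are efficient, and under ours only the Gaussian is. The duality behind $D_{\rm cx}$ is of the kind studied in [6] for divergences with restricted test functions.

**Large convex sets.** Averaging and the convex order are central to recent work on Talagrand's convexity problem [13, 14]. In particular, [19, Theorem 2.14] shows that a convex set of non-negligible product measure contains *some* vector whose empirical law is close to any given law dominated in the convex order. We need instead to compare *probabilities* of membership, under a change of a vanishing fraction of the coordinates. For this we use Ball's bound on the Gaussian perimeter [4]. The idea of deriving noise stability of convex sets from that bound appears in [17].

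### 1.3. Organization of the Paper

Section 2 states the three detection limits. Section 3 applies them to the choice of $\Lambda$ for patches and textures, and Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2. Detection Limits

### 2.1. Basic Assumptions and Notation

**Assumption A.** The noise law $P$ has mean zero, finite variance $\sigma^2$, and a continuous density $f>0$ on $\mathbb R$.

This assumption holds throughout. The grid is partitioned into $n$ congruent cubes, called *cells*, of $k$ pixels each, so that $N=nk$. Limits are taken as $n\to\infty$, and $k$ may depend on $n$.

Let $\mathbb P_0$ be the law of pure noise. Given a law $R$ on $\mathbb R$ and a cell $S$, let $\mathbb P_S$ be the law under which the $Y_\nu$ are independent, with law $R$ on $S$ and law $P$ elsewhere. The patch $u^0=a\chi_S$ corresponds to the law $R$ of $\varepsilon+a$. A texture with independent random signs corresponds to the law of $\varepsilon\pm a$.

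**Definition 2.1.** A sequence of features $(R_n,k_n)$ is *hidden* if

$$\sup_{\mathcal C}\Big(\mathbb P_0(\mathcal C)-\frac1n\sum_S\mathbb P_S(\mathcal C)\Big)\to0,$$

where the supremum runs over all closed convex sets. It is *resolved* by sets $\mathcal C_n$ if $\mathbb P_0(\mathcal C_n)\to1$ and

$$\max_S\mathbb P_S\big(Y-c\chi_X\in\mathcal C_n\text{ for some }c\in\mathbb R\big)\to0.$$

**Proposition 2.2.** *Suppose that the minimizers of $J$ are exactly the constant images. If a feature is hidden, $\mathbb P_0(\mathcal C)\ge\alpha$, and $S$ is uniformly distributed, then with probability at least $\alpha-o(1)$ every solution of (1) is constant. If the feature is resolved by $\mathcal C$, then with probability tending to one no solution is constant.*

*Proof.* If $Y\in\mathcal C$, then $u=0$ is feasible and minimizes $J$ globally. In the resolved case no constant is feasible, with probability tending to one. ∎

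Both the total variation and the Dirichlet energy used in [11] satisfy the hypothesis. Our upper bounds use the sets

$$\mathcal C(\Lambda,t)=\Big\{v:\ \sum_{\nu\in S}\Lambda(v_\nu)\le t\text{ for all cells }S,\quad\Big|\sum_{\nu\in X}v_\nu\Big|\le N^{1/2}n^{1/4}\Big\},$$

which are convex if $\Lambda:\mathbb R\to\mathbb R$ is. The last constraint serves to fix the background level.

### 2.2. Fixed Contrast

Define

$$D_{\rm cx}(R)=\sup\Big\{\int\Lambda\,dR-\log\int e^\Lambda\,dP:\ \Lambda\text{ convex and Lipschitz}\Big\}.\tag{2}$$

Without convexity this is the Donsker–Varadhan formula, so $D_{\rm cx}(R)\le \mathrm{KL}(R\|P)$.

**Theorem 2.3.** *Let $R$ have finite variance and a continuous density $r>0$ with $\int r\log^2(r/f)<\infty$. Suppose that $k/\log n\to\tau\in[0,\infty)$.*

*i) If $\tau D_{\rm cx}(R)<1$, the feature is hidden.*

*ii) If $\tau D_{\rm cx}(R)>1$, it is resolved by $\mathcal C(\Lambda,t_n)$ for some convex Lipschitz $\Lambda$ and thresholds $t_n$.*

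**Remark 2.4.** i) The proof shows that $D_{\rm cx}(R)$ is the infimum of $\mathrm{KL}(Q\|P)$ over the laws $Q$ that dominate $R$ in the convex order.

ii) For a patch with $a>0$, we have $D_{\rm cx}>0$ if and only if $\mathbb Ee^{c\varepsilon}<\infty$ for some $c>0$. If such a moment exists, take $\Lambda(x)=cx$ with $c$ small. Otherwise every convex $\Lambda$ with $\int e^\Lambda dP<\infty$ is nonincreasing, and then $\int\Lambda\, dR\le\int\Lambda\, dP\le\log\int e^\Lambda dP$. Logarithmic resolution thus requires an exponential moment.

### 2.3. Low Contrast

We write $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$ for the inner product and norm of $L^2(P)$.

**Assumption B.** The laws $R_\theta$, for small $\theta>0$, have bounded second moments and densities $r_\theta=(1+\theta h_\theta)f$, where $h_\theta\to h$ in $L^2(P)$ as $\theta\downarrow0$.

Let $\mathcal K\subset L^2(P)$ be the closed cone of convex functions and $\Pi$ the metric projection onto it. Define

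$$I_{\rm cx}(h)=\|\Pi h\|_P^2.\tag{3}$$

**Theorem 2.5.** *Let Assumption B hold, let $R_n=R_{\theta_n}$ with $\theta_n\to0$, and suppose that $k\theta_n^2/\log n\to\tau\in[0,\infty)$.*

*i) If $\tau I_{\rm cx}(h)<2$, the feature is hidden.*

*ii) If $\tau I_{\rm cx}(h)>2$, it is resolved by $\mathcal C(\Lambda,t_n)$ for some convex Lipschitz $\Lambda$ and thresholds $t_n$, provided that one of the following holds:*

- *$\mathbb Ee^{c|\varepsilon|}<\infty$ for some $c>0$;*
- *$\mathbb P(|\varepsilon|>x)=O(x^{-p})$ for some $p>2$, and $N^{1/p}=o(\sqrt{k\log n})$.*

**Remark 2.6.** The proofs of the parts ii) use convexity of $\Lambda$ only to make $\mathcal C(\Lambda,t)$ convex. With bounded Lipschitz $\Lambda$ they give the classical thresholds, in which $\mathrm{KL}(R\|P)$ and $\|h\|_P^2$ replace $D_{\rm cx}$ and $I_{\rm cx}$. No tail condition is then needed, and Lemma A.2 shows that no test does better.

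### 2.4. Power Tails

The next result shows that the tail condition in Theorem 2.5 reflects a real obstruction. It applies to Student's law with $p>2$ degrees of freedom.

**Theorem 2.7.** *Let $\log f$ be Lipschitz and $f(x)\asymp(1+|x|)^{-p-1}$ with $p>2$. Consider patches of contrast $a=a_n>0$.*

*i) If $ka=o(N^{1/p})$, the patch is hidden.*

*ii) If $ka/(N^{1/p}+\sqrt{k\log n})\to\infty$, it is resolved by $\mathcal C(\Lambda,t_n)$ with $\Lambda(x)=x$ and suitable $t_n$.*

*In particular, for fixed $a$ the critical size is of order $N^{1/p}$.*

At fixed contrast, therefore, no convex constraint improves on the order achieved by the linear statistic under such noise.

## 3. Applications

### 3.1. Bright and Dark Patches

Let $f$ be absolutely continuous, with score $\psi=-f'/f$ and Fisher information $I=\|\psi\|_P^2<\infty$. Since

$$\frac{f(x-\theta)-f(x)}{\theta}=\frac1\theta\int_0^\theta(\psi f)(x-t)\,dt,$$

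dominated convergence gives Assumption B for the patches $\pm\theta\chi_S$, with $h=\pm\psi$, whenever $\psi$ is bounded or $f\propto e^{-|x|^\beta/\beta}$ with $\beta\ge1$.

Put $I_\pm=I_{\rm cx}(\pm\psi)$. A constraint that must register patches of either sign is governed by $\min(I_+,I_-)$. Under the conditions of Theorem 2.5 ii), the intersection of two sets $\mathcal C(\Lambda,t)$ attains this value. The linear statistic corresponds to the value $\sigma^{-2}$.

**Theorem 3.1.** *For every $f$ as above, $I_\pm\ge\sigma^{-2}$ and $I_++I_-\le I+\sigma^{-2}$. Hence*

$$\min(I_+,I_-)-\sigma^{-2}\le\tfrac12\,(I-\sigma^{-2}),$$

*and $\min(I_+,I_-)=I$ only for Gaussian noise. The factor $\frac12$ cannot be decreased.*

*Proof.* Let $\mathcal K_0$ consist of the elements of $\mathcal K$ orthogonal to the affine functions. We first recall a classical fact (cf. [16]): $\langle\varphi,\tilde\varphi\rangle_P\ge0$ for all $\varphi,\tilde\varphi\in\mathcal K_0$.

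A nonzero $\varphi\in\mathcal K_0$ must change sign twice. Otherwise its product with some nonzero affine function would be nonnegative and have integral zero. So $\varphi$ is negative exactly on a bounded interval $(x_1,x_2)$. If $c$ is the affine function that agrees with $\tilde\varphi$ at $x_1$ and $x_2$, then $\varphi\cdot(\tilde\varphi-c)\ge0$. Integrating proves the fact.

Integration by parts shows that the affine part of $\psi$ is $x/\sigma^2$. The remainder $\psi_0$ satisfies $\|\psi_0\|_P^2=I-\sigma^{-2}$. Let $\varphi_\pm$ be the projections of $\pm\psi_0$ onto $\mathcal K_0$. Then $I_\pm=\sigma^{-2}+\|\varphi_\pm\|_P^2$, and

$$\|\varphi_+\|_P^2+\|\varphi_-\|_P^2=\langle\psi_0,\varphi_+-\varphi_-\rangle_P\le\|\psi_0\|_P\big(\|\varphi_+\|_P^2+\|\varphi_-\|_P^2\big)^{1/2}.$$

This gives the inequalities. If $\min(I_+,I_-)=I$, then $\psi_0=0$ and $f$ is Gaussian.

For sharpness take $f\propto e^{-|x|^\beta/\beta}$ with $\beta\ge2$. The convex function $\varphi=x_+^{\beta-1}$ satisfies $\langle\psi,\varphi\rangle_P=\|\varphi\|_P^2=I/2$, so $I_+=I_-\ge I/2$. From $\mathbb E|\varepsilon|^s=\beta^{s/\beta}\Gamma(\frac{s+1}\beta)/\Gamma(\frac1\beta)$ we get $I\sim\beta$ and $\sigma^2\to\frac13$ as $\beta\to\infty$. ∎

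The last example also shows that a good choice of $\Lambda$ can beat the linear statistic by an arbitrarily large factor.

**Example 3.2 (Laplace noise).** Let $f=\frac12e^{-|x|}$, so that $\psi=\operatorname{sign}$, $I=1$ and $\sigma^{-2}=\frac12$. Let $x_0\approx1.497$ solve $2(2-x_0)=(x_0+3)e^{-x_0}$, and put

$$\Lambda(x)=-1+\frac{(x+x_0)_+}{x_0+\frac12e^{-x_0}}.$$

Direct integration shows that $\psi-\Lambda$ is orthogonal to the affine functions. It vanishes on $(-\infty,-x_0]$ and has sign pattern $-,+,-$ afterwards. It is therefore orthogonal to $\Lambda$, and by the interpolation argument above its inner product with every convex function is nonpositive. Thus $\Pi\psi=\Lambda$ and $I_\pm\approx0.552$.

The optimal transformation clips the residual on one side only. Every convex constraint needs at least $1.81$ times as many pixels as a sign scan to detect a faint patch.

### 3.2. Textures

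In [11] squared residuals are recommended for oscillating patterns on empirical grounds. For standard Gaussian noise and the texture $\varepsilon\pm\sqrt\theta$ we have

$$r_\theta/f=e^{-\theta/2}\cosh(\sqrt\theta x),\qquad h=\tfrac12(x^2-1).$$

The score is convex, so $\Pi h$ is the quadratic function and nothing is lost to convexity. At fixed amplitude $a$, the supremum in (2) is attained by $\Lambda(x)=\log\cosh(ax)$ and equals the relative entropy. For other noise laws satisfying Assumption B, the square should be replaced by $\Pi h$.

## 4. Conclusion and Outlook

For the detection of a single cell, pointwise convex transformations summed over windows are as good as arbitrary convex sets, under the conditions stated above. The remaining gap to unrestricted tests is caused by convexity itself, so no choice of weights or windows can close it.

The results are asymptotic and concern detection, and the attaining constraints use the noise law and the cell size. They do not cover discrete noise or constraints that depend on the data, such as the lagged standardization for Poisson counts in [11]. Nor do they restrict penalized M-estimators, whose optimality conditions constrain a generally nonconvex function of the residual. It remains open whether $I_{\rm cx}$ also governs the best constants in estimation risks.

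## Appendix A. Proofs

### A.1. A Criterion for Hidden Features

Ball [4] proved that a convex body in $\mathbb R^q$ has Gaussian perimeter at most $4q^{1/4}$. Integrating over parallel sets gives

$$\mathbb P\big(0<\operatorname{dist}(G,\Gamma)\le s\big)\le4q^{1/4}s\tag{4}$$

for every closed convex $\Gamma\subset\mathbb R^q$ and a standard Gaussian vector $G$.

Fix $M\ge1$. Let $e_1,\dots,e_M$ be the unit vectors of $\mathbb R^M$ and $\bar e$ their average. For an integer $b$ with $\log^2b\ge M$, let

$$Z_j=E_j+G_j/\log b,\qquad j=1,\dots,b,$$

where the $E_j$ are uniform on $\{e_1,\dots,e_M\}$, the $G_j$ are standard Gaussian in $\mathbb R^M$, and all are independent. Write $Z^{j,w}$ for $Z=(Z_1,\dots,Z_b)$ with the $j$-th entry replaced by $w$. Put $\delta_b=(4M^{1/4}\log b+2)b^{-1/8}$.

**Lemma A.1.** *Let $\Gamma\subset(\mathbb R^M)^b$ be closed and convex.*

*i) If random vectors $W_j$ satisfy $\mathbb E|W_j-Z_j|^2\le4$, then $\frac1b\sum_j\mathbb P(Z\notin\Gamma,\ Z^{j,W_j}\in\Gamma)\le\delta_b$.*

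*ii) $\frac1b\sum_j\mathbb P(Z\in\Gamma,\ Z^{j,\bar e}\notin\Gamma)\le2M\delta_b$.*

*Proof.* i) Let $A=\{j:Z^{j,W_j}\in\Gamma\}$. If $A$ is nonempty, the average of the corresponding points lies in $\Gamma$, and so $\operatorname{dist}(Z,\Gamma)\le|W-Z|/\#A$. For any $s>0$, the left side is therefore at most

$$\mathbb P\big(0<\operatorname{dist}(Z,\Gamma)\le s\big)+\frac{\mathbb E|W-Z|}{bs}\le4(Mb)^{1/4}s\log b+\frac2{s\sqrt b}.$$

Here (4) was applied conditionally on the $E_j$. Take $s=b^{-3/8}$.

ii) Condition on all entries but the $j$-th, and let $\Gamma_j\subset\mathbb R^M$ be the section of $\Gamma$. If $\bar e\notin\Gamma_j$, there is $y\ne0$ with $\langle y,z-\bar e\rangle<0$ for all $z\in\Gamma_j$. Some $l$ satisfies $\langle y,e_l-\bar e\rangle\ge0$, so $Z_j\notin\Gamma_j$ with conditional probability at least $1/(2M)$. With an independent copy $Z_j'$ of $Z_j$, it follows that

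$$\mathbb P(Z\in\Gamma,\ Z^{j,\bar e}\notin\Gamma)\le2M\,\mathbb P(Z\notin\Gamma,\ Z^{j,Z_j'}\in\Gamma).$$

Now apply i). ∎

For a law $Q$ with density $q$, let $L_Q=\prod_{i\le k}(q/f)(x_i)$. The next lemma is the usual truncated second moment bound.

**Lemma A.2.** *Choose one of $n'$ cells uniformly, fill it with i.i.d. draws from $Q$, and fill the others with noise. For every $T>0$, the total variation distance from pure noise is at most $Q^{\otimes k}(L_Q>T)+\sqrt{T/n'}$.*

*Proof.* Under pure noise the likelihood ratio is an average of $n'$ independent copies of $L_Q$. The part $L_Q1_{\{L_Q>T\}}$ has mean $Q^{\otimes k}(L_Q>T)$, and the part $L_Q1_{\{L_Q\le T\}}$ has variance at most $T$. The triangle inequality in $L^1$ gives the claim. ∎

**Proposition A.3.** *Fix $M\ge1$ and $\rho,\eta>0$, and let $U=\{z\in\mathbb R^M:\min_l|z-e_l|\le\rho\}$. Suppose that for each $n$ there is a random pair $(\xi,V)\in\mathbb R\times\mathbb R^M$ with $\xi\sim R_n$ and $\sum_lV_l=0$, such that for $z\in U$ the laws $Q_z$ of $\xi+\langle z,V\rangle$ have densities and*

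$$\sup_{z\in U}Q_z^{\otimes k}\big(L_{Q_z}>n^{1-\eta}\big)\to0.\tag{5}$$

*Then the feature is hidden.*

*Proof.* Fix $b$, and form $b$ disjoint groups of $n'=\lfloor n/b\rfloor$ cells. Independently in each group $j$, choose a cell $S_j$ uniformly and attach independent copies $(\xi_\nu,V_\nu)$ of $(\xi,V)$ to its pixels. For $z\in(\mathbb R^M)^b$ let

$$Y(z)_\nu=\xi_\nu+\langle z_j,V_\nu\rangle\quad(\nu\in S_j),$$

and let $Y(z)$ equal independent noise elsewhere. The map $z\mapsto Y(z)$ is affine, so $\Gamma=\{z:Y(z)\in\mathcal C\}$ is closed and convex. Take $Z$ independent of this construction, and put $\beta_b=b\,\mathbb P(Z_1\notin U)$. Gaussian tail bounds give $\beta_b\to0$ as $b\to\infty$.

By (5) and Lemma A.2, a group with $z_j\in U$ is within $o(1)$ of pure noise in total variation, uniformly in $z_j$. Hence

$$\mathbb P_0(\mathcal C)\le\mathbb P(Z\in\Gamma)+\beta_b+o(1).$$

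If $z_j=\bar e$, then $\langle z_j,V_\nu\rangle=0$, and $S_j$ carries the feature itself. Fewer than $b$ cells lie outside the groups, so

$$\frac1b\sum_j\mathbb P(Z^{j,\bar e}\in\Gamma)\le\frac1n\sum_S\mathbb P_S(\mathcal C)+\beta_b+o(1).$$

Lemma A.1 ii), applied conditionally on $\Gamma$, now yields

$$\mathbb P_0(\mathcal C)-\frac1n\sum_S\mathbb P_S(\mathcal C)\le2M\delta_b+2\beta_b+o(1)$$

uniformly in $\mathcal C$. Let $n\to\infty$ and then $b\to\infty$. ∎

### A.2. Proof of Theorem 2.3 i)

Write $\ell=r/f$ and $\Phi(y)=y\log y-y+1$, and recall that $xy-e^x+1\le\Phi(y)$. For $\Omega_j=[-j,j]$ put

$$d_j=\sup\Big\{\int_{\Omega_j}(\Lambda\ell-e^\Lambda+1)\,dP:\ \Lambda\in C(\Omega_j)\text{ convex}\Big\}\ge0.$$

*Step 1: $\limsup_j d_j\le D_{\rm cx}$.* Choose $\Lambda_j$ with value at least $\max(0,d_j-1/j)$. The integrands are bounded above by the integrable function $\Phi(\ell)$. On any compact interval they are also at most $C-c|\Lambda_j|$, because $\ell$ is continuous and positive. So $(\Lambda_j)$ is bounded in $L^1_{\rm loc}$.

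By convexity, a subsequence realizing the upper limit converges locally uniformly to a convex $\Lambda$. Fatou's lemma gives

$$\int(\Lambda\ell-e^\Lambda+1)\,dP\ge\limsup_j d_j.$$

Since $\Lambda\ell-\frac12e^\Lambda\le\ell\log(2\ell)-\ell$, the function $e^\Lambda$ is $P$-integrable. Approximate $\Lambda$ from below by maxima of finitely many supporting lines. Monotone convergence and $\log y\le y-1$ show that the integral is at most $D_{\rm cx}$.

*Step 2: a splitting with small entropy.* Fix $\eta>0$, and choose $\Omega=\Omega_j$ with

$$d_j+\int_{\Omega^c}\Phi(\ell)\,dP<D_{\rm cx}+\eta.$$

Let $\xi\sim R$. Consider all $M$ and all random $V\in\mathbb R^M$ with zero sum such that $\xi+V_l\in\Omega$ for all $l$ whenever $\xi\in\Omega$. Let $\mathcal D$ be the set of the resulting measures

$$\mu=\frac1M\sum_l\mathbb P(\xi+V_l\in\cdot\,,\ \xi\in\Omega).$$

This set is convex, since repeating coordinates brings two vectors $V$ to a common length. For $\varphi\in C(\Omega)$ with greatest convex minorant $\varphi^{**}$, we claim that

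$$\inf_{\mu\in\mathcal D}\int\varphi\,d\mu\le\int_\Omega\varphi^{**}\,dR.\tag{6}$$

Indeed, at an interior point $x$, the value $\varphi^{**}(x)$ is approximated by averages $\frac1M\sum_l\varphi(x+v_l)$ with $\sum_l v_l=0$ and all $x+v_l$ interior. By continuity the same $v$ works near $x$. Covering a large compact subinterval of the interior by finitely many such neighbourhoods, and setting $V=0$ elsewhere, proves (6).

The weak closure $\overline{\mathcal D}$ is compact and convex. Sion's minimax theorem, (6) and $\varphi^{**}\le\varphi$ give a measure $\mu^*\in\overline{\mathcal D}$ with

$$\sup_{\varphi\in C(\Omega)}\Big(\int\varphi\,d\mu^*-\int_\Omega(e^\varphi-1)\,dP\Big)\le d_j.$$

By the variational formula for entropy, $\mu^*$ has a density $q^*$ with $\int_\Omega\Phi(q^*/f)\,dP\le d_j$.

*Step 3: smoothing.* Let $\kappa$ be a symmetric Lipschitz probability density supported in $[-s,s]$, and put $q_\mu=\mu*\kappa+r1_{\Omega^c}$. This is a probability density.

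As $s\to0$, we have $q^**\kappa\to q^*$ in $L^1$. By Jensen's inequality, the functions $(q^**\kappa)\log_+(q^**\kappa)$ are uniformly integrable. Vitali's theorem therefore gives $\mathrm{KL}(q_{\mu^*}\|f)<D_{\rm cx}+\eta$ for some $s>0$. With this $\kappa$ fixed, weak convergence of $\mu$ implies uniform convergence of $\mu*\kappa$. So the same inequality holds for some $\mu\in\mathcal D$.

Let $V\in\mathbb R^M$ represent this $\mu$, and let $W\sim\kappa$ be independent. On $\{\xi\in\Omega\}$ let $V'\in\mathbb R^{2M}$ be a uniformly random ordering of the numbers $V_l\pm W$. Otherwise let $V'=0$. The entries of $V'$ sum to zero, and each $\xi+V'_l$ has density $q_\mu$.

Suppose that $z$ is within $\rho$ of a unit vector. On $\{\xi\in\Omega\}$ we have $\xi+\langle z,V'\rangle=y+\gamma W$, where $(y,\gamma)$ is independent of $W$, $|\gamma|=1+O(\rho)$, and $y$ is within $O(\rho)$ of $\xi+V_l$ for a uniformly random $l$. Hence the density $q_z$ equals $r$ outside a fixed compact interval, and it converges uniformly to $q_\mu$ as $\rho\to0$.

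For small $\rho$ we obtain $\mathrm{KL}(q_z\|f)<D_{\rm cx}+\eta$ and $\int q_z\log^2(q_z/f)\le C$ for all $z\in U$. Under $Q_z^{\otimes k}$, the variable $\log L_{Q_z}$ then has mean at most $(\tau(D_{\rm cx}+\eta)+o(1))\log n$ and variance $O(\log n)$. If $\eta$ is small, Chebyshev's inequality gives (5), and Proposition A.3 applies. ∎

### A.3. Proof of Theorem 2.5 i)

For finitely many nonnegative $w_i\in C_c(\mathbb R)$ and numbers $t_i>0$, define

$$(\mathcal A_\gamma F)(x)=\sum_i\Big[\tfrac12(w_iF)(x-\gamma t_i)+\tfrac12(w_iF)(x+\gamma t_i)-(w_iF)(x)\Big].$$

As the family $(w_i,t_i)$ varies, the functions $\mathcal A_1f/f$ form a convex cone $\mathcal G\subset L^2(P)$. For $\varphi\in L^2(P)$,

$$\langle\varphi,\mathcal A_1f/f\rangle_P=\sum_i\int w_i(x)\big[\tfrac12\varphi(x+t_i)+\tfrac12\varphi(x-t_i)-\varphi(x)\big]\,dP(x).$$

This is nonnegative for all families exactly when every second difference of $\varphi$ is nonnegative almost everywhere. By mollification, that means $\varphi\in\mathcal K$. So $\mathcal K$ is the polar cone of $-\mathcal G$, and Moreau's decomposition gives

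$$\inf_{g\in\mathcal G}\|h+g\|_P^2=\|\Pi h\|_P^2=I_{\rm cx}.$$

Fix $\eta>0$ and a family with $\|h+\mathcal A_1f/f\|_P^2<I_{\rm cx}+\eta$. Given $\xi\sim R_\theta$, let $W$ take each of the values $\pm t_i$ with probability $\theta w_i(\xi)/2$, and let $W=0$ otherwise. This is well defined for small $\theta$. Put $V=(W,-W)$. With $\gamma=|z_1-z_2|$, the variable $\xi+\langle z,V\rangle$ has density

$$r_\theta+\theta\mathcal A_\gamma r_\theta=(1+\theta g_{\theta,\gamma})f,\qquad g_{\theta,\gamma}=h_\theta+\mathcal A_\gamma r_\theta/f.$$

Because $f$ is locally bounded above and below, the maps $u\mapsto\mathcal A_\gamma(uf)/f$ are bounded on $L^2(P)$, uniformly for $\gamma\in[0,2]$. Hence $g_{\theta,\gamma}\to g_\gamma:=h+\mathcal A_\gamma f/f$ in $L^2(P)$, uniformly in $\gamma$. Moreover $g_\gamma$ is continuous in $\gamma$. Choose $\rho<\frac12$ such that $\|g_\gamma\|_P^2<I_{\rm cx}+\eta$ whenever $|\gamma-1|\le2\rho$.

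The squares $g_{\theta_n,\gamma}^2$ are uniformly integrable as $n\to\infty$. Since $\Phi(1+y)\le y^2$, and $\Phi(1+y)\sim y^2/2$ as $y\to0$, we get

$$\sup_{z\in U}\mathrm{KL}(Q_z\|P)\le\tfrac12\theta^2\big(I_{\rm cx}+\eta+o(1)\big).$$

The inequality $(1+y)\log^2(1+y)\le y^2$ shows that the log-likelihood ratio of one pixel has second moment $O(\theta^2)$ under $Q_z$. Thus $\log L_{Q_z}$ has mean at most $(\frac\tau2(I_{\rm cx}+\eta)+o(1))\log n$ and variance $O(\log n)$. For small $\eta$, Chebyshev's inequality gives (5), and Proposition A.3 applies. ∎

### A.4. Proof of Theorem 2.7 i)

It suffices to show that

$$\Delta=\frac1n\sum_S\mathbb P(\varepsilon\in\mathcal C,\ \varepsilon+a\chi_S\notin\mathcal C)\to0$$

uniformly in $\mathcal C$. By convexity $\Delta$ is nondecreasing in $a$, so we may assume $ka\ge1$.

Fix $b$, and form $b$ groups of $n'=\lfloor n/b\rfloor$ cells. Put $B=2ka$ and $\lambda=a/n'$. Then $\lambda\le bB/N$ for large $n$. Let $\zeta_\nu$ be i.i.d., independent of $\varepsilon$, with density $\lambda/(2t^2)$ on $a\le|t|\le2B$ and the remaining mass at zero. Let $\zeta^j$ equal $\zeta$ on group $j$ and zero elsewhere.

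*Step 1: the spikes $\zeta$ cannot be detected.* For $g\in[\frac12,2]$, the density $q$ of $\varepsilon_\nu+g\zeta_\nu$ satisfies

$$q(x)-f(x)=\lambda\int_{a\le|t|\le2B}\frac{f(x-gt)-f(x)}{2t^2}\,dt.$$

Since $\log f$ is Lipschitz and $a\ge1/N$, the range $|t|\le1$ contributes at most $C\lambda f(x)\log N$ in absolute value. The remaining range contributes at most $\lambda(f(x)+w(x))$, where

$$w(x)=\int_{1\le|t|\le2B}f(x-gt)\,t^{-2}\,dt.$$

Splitting this integral at $|gt|=|x|/2$ shows that $w(x)\le C(1+|x|)^{-2}$ for all $x$, and that $w(x)\le Cf(x)$ for $|x|\ge8B$. Hence $\int w^2/f\le CB^{p-2}$, and

$$N\int\frac{(q-f)^2}f\le Cb^2\,\frac{B^p+B^2\log^2N}N\to0.$$

By tensorization of the $\chi^2$-divergence, $\varepsilon+\sum_jg_j\zeta^j$ is within $o(1)$ of pure noise in total variation, uniformly over $g_j\in\{0\}\cup[\frac12,2]$.

*Step 2: the spikes rarely cause an exit from $\mathcal C$.* Apply Lemma A.1 i) with $M=1$, $W_j=0$ and

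$$\Gamma=\Big\{z\in\mathbb R^b:\ \varepsilon+\sum_jz_j\zeta^j\in\mathcal C\Big\}.$$

The image $\varepsilon+\sum_{i\ne j}Z_i\zeta^i$ is independent of $Z_j\zeta^j$. By Step 1 its law is within $\beta_b+o(1)$ of $\mathbb P_0$, where now $\beta_b=b\,\mathbb P(Z_1\notin[\frac12,2])$. Therefore

$$\frac1b\sum_j\mathbb P(\varepsilon\in\mathcal C,\ \varepsilon+Z_j\zeta^j\notin\mathcal C)\le\delta_b+\beta_b+o(1).\tag{7}$$

*Step 3: if patches cause an exit, so do spikes.* Fix $v\in\mathcal C$ and $g\ge\frac12$. Let $\pi_j$ be the fraction of cells $S$ in group $j$ with $v+a\chi_S\notin\mathcal C$. We show that

$$\mathbb P(v+g\zeta^j\notin\mathcal C)\ge\pi_j/20.\tag{8}$$

Put $t_\nu=\sup\{t\ge0:v+t\chi_{\{\nu\}}\in\mathcal C\}$. If $\sum_{\nu\in S}a/t_\nu<1$, then $v+a\chi_S$ is a convex combination of $v$ and points $v+s_\nu\chi_{\{\nu\}}\in\mathcal C$. So every cell counted by $\pi_j$ satisfies $\sum_{\nu\in S}1/\max(t_\nu,a)\ge1/a$. For such a cell,

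$$\sum_{\nu\in S}\mathbb P(|\zeta_\nu|>2t_\nu)\ge\lambda\sum_{\nu\in S}\Big(\frac1{\max(2t_\nu,a)}-\frac1{2B}\Big)\ge\lambda\Big(\frac1{2a}-\frac1{4a}\Big)=\frac1{4n'}.$$

With probability at least $1-e^{-\pi_j/4}\ge\pi_j/5$, some pixel of group $j$ therefore has $|\zeta_\nu|>2t_\nu$.

Condition on all the absolute values, and take the first such $\nu$. With probability $\frac12$ its sign is positive, and then $v+g\zeta_\nu\chi_{\{\nu\}}\notin\mathcal C$. The other spikes form a symmetric vector $y$, independent of that sign. By convexity at least one of the points $v+g\zeta_\nu\chi_{\{\nu\}}\pm gy$ lies outside $\mathcal C$. This proves (8).

Since $\mathbb P(Z_j\ge\frac12)\ge\frac12$, inequalities (7) and (8) give $\Delta\le40(\delta_b+\beta_b)+o(1)$. Let $n\to\infty$ and then $b\to\infty$. ∎

### A.5. Proofs of the Upper Bounds

**Lemma A.4.** *Let $\Lambda$ have Lipschitz constant $c_\Lambda$, and let the laws $R_n$ have means $\mu_n$ and bounded variances. Then $\mathcal C(\Lambda,t_n)$ resolves the feature if*

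$$n\,\mathbb P\Big(\sum_{i\le k}\Lambda(\varepsilon_i)>t_n\Big)\to0\tag{9}$$

*and*

$$k^{-1/2}\Big(k\int\Lambda\,dR_n-t_n-c_\Lambda k|\mu_n|/n\Big)\to\infty.\tag{10}$$

*Proof.* The union bound and Chebyshev's inequality give $\mathbb P_0(\mathcal C(\Lambda,t_n))\to1$.

Under $\mathbb P_S$, we have $|\sum_X Y_\nu-k\mu_n|\le N^{1/2}n^{1/4}$ with probability tending to one. On this event every feasible constant $c$ satisfies $k|c|\le k|\mu_n|/n+2k^{1/2}n^{-1/4}$. Feasibility also requires $\sum_S\Lambda(Y_\nu)\le t_n+c_\Lambda k|c|$. The left side is $k\int\Lambda\,dR_n+O_P(k^{1/2})$, so by (10) this has probability tending to zero. ∎

**Lemma A.5.** *Let $\Lambda$ be Lipschitz with mean $0$ and variance $1$ under $P$, and let $t_n\ge(1+\eta)\sqrt{2k\log n}$ with $\eta>0$. Then (9) holds in each of the following cases:*

*a) $\mathbb Ee^{c|\varepsilon|}<\infty$ for some $c>0$, and $\log n=o(k)$;*

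*b) $\mathbb P(|\varepsilon|>x)=O(x^{-p})$ with $p>2$, and $N^{1/p}=o(t_n)$.*

*Proof.* In case a), Chernoff's bound gives a probability of at most $n^{-(1+\eta)^2+o(1)}$.

For b) we use the inequality of Einmahl and Li [9, Theorem 4]. If the $\xi_i$ are independent and centred with total variance at most $k$, then for $s>2$ and $\delta,y>0$,

$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|\ge2\sqrt k+y\Big)\le e^{-y^2/((2+\delta)k)}+C_{s,\delta}\,y^{-s}\sum_i\mathbb E|\xi_i|^s.$$

Replace each $\Lambda(\varepsilon_i)$ by zero if its modulus exceeds $t_n$. This changes the left side of (9) by $O(Nt_n^{-p})=o(1)$. It shifts the mean of the sum by $O(kt_n^{1-p})=o(t_n)$. The truncated variables have absolute moments of order $s=p+1$ of size $O(t_n)$.

Apply the inequality with $y=(1-o(1))t_n$ and $2+\delta<2(1+\eta)^2$. The resulting bound is $o(1/n)+O(kt_n^{-p})=o(1/n)$. ∎

*Proof of Theorem 2.3 ii).* Choose a convex Lipschitz $\Lambda$ with $\int e^\Lambda dP=1$ and $\tau\int\Lambda\,dR>1$. Put $t_n=\log n+\sqrt{\log n}$. Markov's inequality gives (9). The bracket in (10) is of order $\log n$, and $k\asymp\log n$. ∎

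*Proof of Theorem 2.5 ii).* We have $\langle\Pi h,h\rangle_P=I_{\rm cx}$ and $\int h\,dP=0$. Approximate $\Pi h$ in $L^2(P)$ by maxima of finitely many supporting lines, then centre and normalize. This gives a convex Lipschitz $\Lambda$ with mean $0$, variance $1$ and

$$\sqrt\tau\,\langle\Lambda,h\rangle_P>\sqrt2\,(1+\eta)$$

for some $\eta>0$. Put $t_n=(1+\eta)\sqrt{2k\log n}$. Since $\theta_n\to0$ and $\tau>0$, we have $\log n=o(k)$, and Lemma A.5 gives (9). Finally $\mu_n=O(\theta_n)$ and

$$k\int\Lambda\,dR_{\theta_n}=k\theta_n\langle\Lambda,h_{\theta_n}\rangle_P=\big(\sqrt\tau\langle\Lambda,h\rangle_P+o(1)\big)\sqrt{k\log n},$$

which gives (10). ∎

*Proof of Theorem 2.7 ii).* Choose $t_n=o(ka)$ with $N^{1/p}+\sqrt{k\log n}=o(t_n)$. Lemma A.5 b), applied to $x/\sigma$ and $t_n/\sigma$, gives (9). The bracket in (10) is $(1-o(1))ka$, and $a\sqrt k\to\infty$. ∎
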